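# Equitable loads on networks: an asymptotically tight approximation ratio and a degree-free bound for equal edge lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** Facilities are to be opened at $p$ nodes of a network, every customer patronizes a closest facility, and the largest load is to be minimized. Let $W$ be the total demand, $w_{\max}$ the largest demand of a node, and $\Delta$ the maximum degree. We give a polynomial algorithm whose maximum load is at most $(\Delta/4+15)W/p+w_{\max}$. The coefficient $1/4$ cannot be reduced, even on trees. The algorithm is a $(\Delta/4+16)$-approximation for indivisible demands, and also for divisible demands when $w_{\max}\le W/p$. This ratio is asymptotically the best possible: for every $\epsilon>0$ and every sufficiently large fixed $\Delta$, approximation within $(1/4-\epsilon)\Delta$ is NP-hard, even with unit demands and no ties. Without a degree bound, approximation within $p^{1-\epsilon}$ is NP-hard. In contrast, if all edges have the same length and the planner resolves ties, a maximum load of at most $33W/p+w_{\max}$ can be achieved in polynomial time on every connected network, whatever its degrees.

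**Keywords** Equitable loads · Facility location · Graph Voronoi diagram · Approximation algorithm · Hardness of approximation

## 1 Introduction

The following problem was studied by Berman et al. (2009). A planner chooses $p$ nodes of a network as facility sites, and the demand of each node goes to a closest site. The planner wants the busiest facility to receive as little demand as possible. In problem $P_1$ a node with several closest facilities is assigned to one of them. In problem $P_2$ its demand may be divided among them. The optimal value is the smallest common capacity with which $p$ identical facilities, such as clinics or service counters, can serve customers who cannot be sent past a closer facility.

Berman et al. solved both problems on paths and treated two facilities on a tree. They showed that $P_1$ is NP-hard on a star, and left open the complexity of $P_2$ for variable $p$. For general networks they proposed heuristics and compared the results with the average load. This leaves two basic questions. How far above the average can closest assignment force the maximum load to be? How close to the optimum can an efficient algorithm come?

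The problem is also known as balancing a graph Voronoi diagram. Hakimi et al. (1992) proved NP-completeness of a version in which a tied node counts toward all its closest facilities. Honiden et al. (2009) showed that a graph with $n$ nodes and maximum degree $\Delta$ has $O(k\log n)$ sites whose cells contain at most $n\Delta/k$ nodes each. This guarantees a maximum load within a factor $O(\Delta\log n)$ of the average, and it is the closest earlier result known to us. Conroy et al. (2026) review such bounds and study two sites in Euclidean space. Ducoffe (2022) considers adding one site to a given diagram, and Marín (2011) gives integer programming methods for minimizing the range of the loads.

We show that, for large $\Delta$, both questions have the same answer: a factor of $(1+o(1))\Delta/4$. The hardness result applies to $P_2$, so it also settles the complexity question of Berman et al. We then show that the dependence on the degree disappears when all edges have the same length. In particular, every connected graph with $n$ nodes has, for every $p\le n$, a set of $p$ nodes and a closest assignment in which each of them receives $O(n/p)$ nodes.

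Both algorithms start from a small set of sites from which no additional site can draw much demand. The landmark sets of Thorup and Zwick (2001) have this property at the price of a logarithmic factor, and opening all their neighbors already gives a bound of the order obtained by Honiden et al. In voting theory such sets are called approximately stable committees. Jiang et al. (2020), building on Cheng et al. (2020), proved that they exist without the logarithm. Better constants were obtained by Charikar et al. (2025) and Song et al. (2026). Lemma 1 below is a version of their result and is not new. Our contributions are the sharp coefficient, the matching hardness, and the degree-free bound.

Section 2 defines the problems and states the results. Section 3 treats networks of bounded degree, Sect. 4 proves the hardness results, and Sect. 5 treats equal edge lengths.

## 2 Problem definition

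Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, positive edge lengths, and shortest path distance $d$. For $S\subseteq V$ put $d(v,S)=\min_{s\in S}d(v,s)$. Node $v$ has demand $w_v\ge0$. Write $w(U)=\sum_{v\in U}w_v$, $W=w(V)>0$, and $w_{\max}=\max_v w_v$. All data are rational, and the integer $p$, $1\le p\le n$, is part of the input.

Given a set $S$ of facilities, an *assignment* sends the whole demand of each node $v$ to one $s\in S$ with $d(v,s)=d(v,S)$. A *distribution* may divide the demand among several such facilities. The *load* of a facility is the demand that it receives. Problem $P_1$ asks for a set of exactly $p$ nodes and an assignment minimizing the maximum load. Problem $P_2$ asks the same for distributions. Their optimal values satisfy

$$
W/p\le \mathrm{OPT}_2\le \mathrm{OPT}_1\le W,\qquad \mathrm{OPT}_1\ge w_{\max}. \tag{1}
$$

In particular, every feasible solution is a $p$-approximation.

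As an illustration, take $p=4$ and a star with eight leaves of demand 1 and a center of demand 0. If the edge lengths are distinct, the facility closest to the center receives every leaf that has no facility, and the optimal value is 5. If the lengths are equal, we can open four leaves and assign one more leaf to each. The optimal value is then the average load, 2.

### 2.1 Main results

**Theorem 1** *Suppose that $G$ has maximum degree at most $\Delta$. A nonempty set $S_0$ of at most $p$ nodes can be found in polynomial time such that every $S\supseteq S_0$ has an assignment, also found in polynomial time, with maximum load at most*

$$
\Big(\frac{\Delta}{4}+15\Big)\frac Wp+w_{\max}.
$$

Completing $S_0$ arbitrarily to $p$ nodes and using (1), we obtain a $(\Delta/4+16)$-approximation for $P_1$. The same ratio holds for $P_2$ when $w_{\max}\le W/p$, and hence for unit demands. Proposition 1 below shows that the optimal value itself can be at least $(\Delta/4-1/2)W/p$, with $w_{\max}$ negligible.

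**Theorem 2** *Fix $0<\epsilon<1/4$. The following statements hold for both $P_1$ and $P_2$, even when all demands equal 1 and no node is equidistant from two distinct nodes.*

*(a) For every sufficiently large fixed $\Delta$, it is NP-hard to approximate the optimal value within a factor $(1/4-\epsilon)\Delta$ on networks of maximum degree at most $\Delta$.*

*(b) On general networks it is NP-hard to approximate the optimal value within a factor $p^{1-\epsilon}$.*

**Theorem 3** *Suppose that all edges of $G$ have the same length. In polynomial time one can find a set of exactly $p$ nodes, a distribution with maximum load at most $\max\{33W/p,\,w_{\max}\}$, and an assignment with maximum load at most $33W/p+w_{\max}$.*

Thus $P_1$ has a 34-approximation on all such networks.

### 2.2 Limiting the demand attracted by an additional facility

The next lemma follows the method of Jiang et al. (2020): a minimax argument, followed by recursion on the customers who remain poorly served. We give a proof because we need a deterministic algorithm that allows weights and ties.

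**Lemma 1** *For rational $0<\tau<W$, a nonempty set $A\subseteq V$ with $|A|\le14W/\tau$ can be found in polynomial time such that*

$$
w(\{v: d(v,u)<d(v,A)\})\le\tau\qquad\text{for every }u\in V. \tag{2}
$$

*Proof* We first describe one round, applied to a set $U\subseteq V$ and a number $k>2$. Let $X=\{x\in\mathbb R_{\ge0}^V:\sum_u x_u=k\}$. For $x\in X$ define

$$
x[v,r]=\sum_{u:\,d(v,u)\le r}x_u,\qquad g_u(x)=\sum_{v\in U}w_v\big(1-x[v,d(v,u)]\big)^+,
$$

where $t^+=\max\{t,0\}$.

Fix $v$, list the nodes as $u_1,\dots,u_n$ by nondecreasing distance from $v$, and let $s_i=x_{u_1}+\dots+x_{u_i}$. Since $x[v,d(v,u_i)]\ge s_i$,

$$
\sum_i x_{u_i}\big(1-x[v,d(v,u_i)]\big)^+\le\sum_i x_{u_i}(1-s_i)^+\le\int_0^1(1-s)\,ds=\frac12 .
$$

Hence $\sum_u x_ug_u(x)\le w(U)/2$ for every $x\in X$. The function $\sum_u y_ug_u(x)$ is continuous, convex in $x$ and linear in $y$. The minimax theorem, with the choice $x=y$ in the inner minimum, gives

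$$
k\min_{x\in X}\max_u g_u(x)=\max_{y\in X}\min_{x\in X}\sum_u y_ug_u(x)\le \frac{w(U)}2 .
$$

Linear programming therefore yields an $x\in X$ with $g_u(x)\le w(U)/(2k)$ for all $u$.

For $v\in U$ let $\rho_v$ be the least $r$ with $x[v,r]\ge1/2$. If $d(v,u)<\rho_v$, then $v$ contributes at least $w_v/2$ to $g_u(x)$. Thus

$$
w(\{v\in U:d(v,u)<\rho_v\})\le w(U)/k\qquad\text{for every }u. \tag{3}
$$

Say that $u$ *covers* $v$ if $d(v,u)\le\rho_v$. Averaging over $u$ with weights $x_u/k$ shows that, for any subset of $U$, some node covers at least a fraction $1/(2k)$ of its demand. Choose greedily at most $\lceil3k\rceil\le3.5k$ nodes. They leave uncovered at most $e^{-3/2}w(U)\le w(U)/4$. This ends the round.

Now set $U_0=V$. As long as $w(U_j)>2^{-j}\tau$, perform a round on $U_j$ with $k_j=2^{j+1}w(U_j)/\tau>2$, and let $U_{j+1}$ be the uncovered part of $U_j$. Since $w(U_j)\le4^{-j}W$, the process stops at an index $J$ with $1\le J\le\lceil\log_2(W/\tau)\rceil$. The set $A$ of all chosen nodes satisfies

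$$
|A|\le3.5\sum_{j<J}k_j\le3.5\sum_{j\ge0}2^{1-j}\,\frac W\tau=\frac{14W}\tau .
$$

A node $v$ covered in round $j$ has $d(v,A)\le\rho_v$, for the radius of that round. By (3), these nodes contribute at most $2^{-j-1}\tau$ to the left side of (2). The nodes of $U_J$ contribute at most $2^{-J}\tau$. These bounds sum to $\tau$. □

## 3 Problems $P_1$ and $P_2$ on a network of bounded degree

### 3.1 An approximation algorithm

Once the set $A$ of Lemma 1 is open, every further facility can be kept lightly loaded. The members of $A$ may still be overloaded. We relieve each of them by opening just enough of its neighbors.

Let $L=(\Delta/4+15)W/p$. If $L\ge W$, any single node can serve as $S_0$ in Theorem 1. Assume that $L<W$.

**Algorithm 1**

*Step 1:* Find $A$ by Lemma 1 with $\tau=L$.

*Step 2:* For each node $v$ fix a closest node $a(v)\in A$ and a shortest path from $a(v)$ to $v$. For $a\in A$, group the nodes $v\ne a$ with $a(v)=a$ into *branches*, according to the neighbor of $a$ on their path. Call that neighbor the *root* of the branch. Let $Y_a$ be the total demand of the branches of $a$.

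*Step 3:* For each $a$ with $Y_a>L$, select its $j_a=\lceil\Delta(1-L/Y_a)\rceil$ heaviest branches, or all its branches if there are fewer.

*Step 4:* Let $S_0$ consist of $A$ and the roots of the selected branches.

*Proof of Theorem 1* For $t>0$ we have $1-1/t\le t/4$. Hence $Y_a>L$ implies

$$
j_a\le\frac{\Delta Y_a}{4L}+1\le\Big(\frac\Delta4+1\Big)\frac{Y_a}{L}.
$$

Since $\sum_aY_a\le W$, we get $|S_0|\le(14+\Delta/4+1)W/L=p$.

Let $S\supseteq S_0$. Assign $v$ to $a(v)$ if $d(v,S)=d(v,A)$, and to any closest facility otherwise. A facility $u\notin A$ receives only nodes with $d(v,u)<d(v,A)$. By (2), its load is at most $L$.

Consider $a\in A$. A node in a selected branch is strictly closer to the root of that branch than to $a$. So $a$ receives only its own demand and demand from its unselected branches. If $Y_a\le L$, these branches carry at most $L$. If $Y_a>L$, they carry at most $(1-j_a/\Delta)Y_a\le L$, because there are at most $\Delta$ branches and the heaviest were selected. The load of $a$ is therefore at most $L+w_{\max}$. □

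All ties in this proof can be resolved by a single priority list of the facilities that begins with $A$. The bound thus holds for ordinary graph Voronoi diagrams as well. Also, $S$ may contain any sites chosen for another purpose, such as a median or center solution. Adding at most $p$ facilities to such a solution gives the load bound of Theorem 1 and increases no travel distance.

### 3.2 A worst case example on a tree

**Proposition 1** *Let $\Delta\ge3$. There are trees with maximum degree $\Delta$ and unit demands, with both $p$ and $n/p$ arbitrarily large, for which $\mathrm{OPT}_2\ge(\Delta/4-1/2)\,n/p$.*

*Proof* A *spider* consists of a center with $\Delta$ attached paths, called legs, of $N$ nodes each. Take $m$ spiders, mark one leg in each, and join the tips of the marked legs by a path. Give the $i$th edge of this tree length $2^i$, so that there are no ties. Let $k=\lfloor(\Delta-1)/2\rfloor$ and $p=mk$. Then $n/p=(\Delta N+1)/k$.

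In any solution some spider contains at most $k$ facilities. At least $\Delta-1-k$ of its unmarked legs contain none, and all their nodes use the facility closest to its center. The ratio of the load of this facility to $n/p$ is at least

$$
k\,\frac{(\Delta-1-k)N+1}{\Delta N+1}\ge\frac{k(\Delta-1-k)}{\Delta}\ge\frac{\Delta-2}{4}.\qquad\square
$$

## 4 Complexity analysis

Proposition 1 limits guarantees relative to the average load. It does not exclude an algorithm that comes much closer to the optimum. We exclude this, unless P = NP, by a reduction from Label Cover.

An instance of Label Cover is a bipartite multigraph $H=(U,F)$ with a set $\Pi_e\subseteq\{1,\dots,R\}^2$ of allowed pairs for each edge $e$. A labeling $\lambda:U\to\{1,\dots,R\}$ *satisfies* $e=(u,u')$ if $(\lambda(u),\lambda(u'))\in\Pi_e$. We use the following consequence of the PCP theorem (Arora et al. 1998) and the parallel repetition theorem (Raz 1998), applied to the regular formulas of Feige (1998).

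> For every $\eta>0$ there are constants $R$ and $d_0$ such that, for $d_0$-regular $H$, it is NP-hard to distinguish between *yes instances*, in which some labeling satisfies all edges, and *no instances*, in which every labeling satisfies at most $\eta|F|$ edges.

The usual statement has constant degrees $d_1$ on the left and $d_2$ on the right. To make them equal, take $d_1$ copies of each left vertex and $d_2$ copies of each right vertex, and repeat each edge between all copies of its ends. The best satisfiable fraction does not change, as is seen by choosing a random copy of each vertex.

### 4.1 The network

Replace every edge of $H$ by $m$ parallel copies, where $m$ is chosen below. We keep the notation $H=(U,F)$. The graph is now $D$-regular with $D=md_0$. Set

$$
p=|F|=D|U|/2 .
$$

Create a node $f$, called an *option of $e$*, for each edge $e\in F$ and each pair in $\Pi_e$. For an end $u$ of $e$, let $\sigma_u(f)$ be the label that this pair gives to $u$.

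We first give the edges integer *nominal* lengths. For each $u\in U$ build a gadget with three parts:

1. A *hub* $h_u$.
2. For each edge $e$ at $u$, a *leg*. This is a path of $N$ nodes whose edges have nominal length 0. Its first node $c_{u,e}$ is joined to $h_u$ by an edge of nominal length 2.
3. A *spine*. This is a path whose edges have nominal length 0. It starts at $h_u$, passes through a new node $t_{u,f}$ for each option $f$ of each edge at $u$, and ends at a new node $b_u$.

Join the nodes $b_u$ by a path whose edges have nominal length $2R$. The gadgets now form a tree, called the *core*. Let $\Lambda$ be its total nominal length, and put $M=\Lambda+4R+3$.

For each option $f$ of an edge $e$, and each end $u$ of $e$, add two *long* edges:

$$
\{f,c_{u,e}\}\ \text{ of nominal length }M-2\sigma_u(f),\qquad
\{f,t_{u,f}\}\ \text{ of nominal length }M-2\sigma_u(f)-1 .
$$

Number all edges $1,2,\dots$. The true length of edge $i$ is its nominal length plus $2^{-i}$. The added terms sum to less than 1, so a shortest path is also nominally shortest. Different edge sets have different lengths, so no node is equidistant from two distinct nodes. In particular, $P_1$ and $P_2$ coincide on this network.

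Every node has demand 1. Let $n_0$ be the number of nodes outside the legs, which does not depend on $N$, and set $N=\lceil n_0/\eta\rceil$. The construction takes time polynomial in $m$ and the size of the given instance. A hub has degree $D+1$, a node $c_{u,e}$ has degree at most $R^2+2$, and every other node has degree at most 4.

The network has $2p$ legs. The idea is that one facility can divert two legs from their hubs only if it is an option consistent with a common labeling. All undiverted legs of a hub go to a single facility.

**Lemma 2** *Let $S$ be a nonempty set of nodes, and consider a shortest path from a core node to $S$. If $S$ meets the core, the path has no long edge. Otherwise it has exactly one long edge, which is its last edge.*

*Proof* Each long edge has nominal length between $M-2R-1$ and $M$. In the first case there is a path to $S$ of nominal length at most $\Lambda<M-2R-1$. In the second case there is one of nominal length at most $\Lambda+M<2(M-2R-1)$, and every edge incident to an option is long. □

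### 4.2 The gap between the optimal values

**Lemma 3** *For a yes instance the optimal value is at most $(2+\eta)N$.*

*Proof* Let $\lambda$ satisfy all edges. For each edge $e$ open the option $f_e$ given by $\lambda$. The edge from $c_{u,e}$ to $f_e$ has nominal length $M-2\lambda(u)$.

Any other path from $c_{u,e}$ to a facility, of the form allowed by Lemma 2, starts with the edge to $h_u$. If its long edge is attached to the gadget of $u$, its nominal length is at least $2+M-2\lambda(u)-1$. Otherwise it uses an edge between gadgets, and its nominal length is at least $2+2R+(M-2R-1)$. Both bounds exceed $M-2\lambda(u)$.

Hence $f_e$ serves the two legs of $e$ and no other leg. Its load is at most $2N+n_0\le(2+\eta)N$. □

**Lemma 4** *For a no instance the optimal value is at least $(1-\eta)DN/2$.*

*Proof* Let $S$ be any set of $p$ nodes. Call the leg of $(u,e)$ *captive* if it contains no facility and the shortest path from $c_{u,e}$ to $S$ visits $h_u$. Call it *diverted* otherwise. All nodes of a captive leg at $u$ are served by the unique facility closest to $h_u$. We claim that at most $(1+\eta)p$ legs are diverted.

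Suppose first that $S$ meets the core. By Lemma 2, every leg without a facility is captive. So at most $p$ legs are diverted.

Suppose next that $S$ consists of options. Let $\lambda(u)$ be the largest value of $\sigma_u(f)$ over the open options $f$ of edges at $u$, and let $\lambda(u)=1$ if there is no such option. If the leg of $(u,e)$ is diverted, Lemma 2 shows that the shortest path from $c_{u,e}$ to $S$ is a single edge to an open option $f$ of $e$. Its nominal length is $M-2\sigma_u(f)$. There is also a path through $h_u$ and the spine to an open option with label $\lambda(u)$, of nominal length $M-2\lambda(u)+1$. Therefore

$$
M-2\sigma_u(f)\le M-2\lambda(u)+1 .
$$

Since labels are integers and $\lambda(u)$ is the largest one, $\sigma_u(f)=\lambda(u)$.

Let $q_e$ be the number of open options of $e$. If $q_e=0$, neither leg of $e$ is diverted. If $q_e=1$ and both legs are diverted, the open option agrees with $\lambda$ at both ends, so $\lambda$ satisfies $e$. Thus $e$ has at most $q_e$ diverted legs if it is not satisfied, and at most $q_e+1$ if it is. Summing over $e$ proves the claim.

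At least $(1-\eta)p=(1-\eta)D|U|/2$ legs are therefore captive. Some hub has at least $(1-\eta)D/2$ of them, and one facility serves all their nodes. □

*Proof of Theorem 2* The ratio between the bounds of Lemmas 4 and 3 is

$$
\frac{(1-\eta)D}{2(2+\eta)}\ge\frac{(1-2\eta)D}{4}. \tag{4}
$$

An approximation algorithm with a smaller ratio would distinguish yes instances from no instances.

For (a), take a rational $0<\eta\le\epsilon$ and $m=\lfloor(\Delta-1)/d_0\rfloor$. Then $\Delta-d_0\le D\le\Delta-1$. The constants $R$ and $d_0$ depend only on $\eta$. For all sufficiently large $\Delta$, the network has maximum degree at most $\Delta$, and (4) is at least $(1/4-\epsilon/2)(\Delta-d_0)>(1/4-\epsilon)\Delta$.

For (b), take $\eta=1/4$. Let $p_0$ be the number of edges before replication, and take $m=(9p_0)^{\lceil1/\epsilon\rceil}$, which is polynomial in $p_0$. Then $p=mp_0$ and $p^{1-\epsilon}\le m^{1-\epsilon}p_0\le m/9$, whereas (4) is at least $m/8$. □

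## 5 Problems $P_1$ and $P_2$ on a network with equal edge lengths

Assume now that every edge has length 1. Relieving a facility of high degree as in Algorithm 1 may take too many neighbors. The star of Sect. 2 suggests closing that facility instead, so that its customers become tied among several others. The difficulty is that these may become overloaded in turn, forcing further closures. We avoid such a chain by finding in advance a small set of nodes outside which no overload can occur.

### 5.1 Required and excluded sites

Let $Q$ be a finite set of items with nonnegative weights of total $W'$. Again $w(\cdot)$ denotes the weight of a set. Each node $u$ *accepts* a set $\Gamma(u)\subseteq Q$ of items. Write $\Gamma(T)=\bigcup_{u\in T}\Gamma(u)$.

**Lemma 5** *For rational $K>0$, disjoint sets $C,Z\subseteq V$ with $|C|+|Z|\le2W'/K$ and the following property can be found in polynomial time. Whenever $C\subseteq S'\subseteq V\setminus Z$, the weight of every item in $\Gamma(S')$ can be divided among the nodes of $S'$ that accept it, so that no node receives more than $K$.*

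*Proof* Start with $C=\emptyset$. For the current $C$ define

$$
\mu(T)=w\big(\Gamma(T)\setminus\Gamma(C)\big),\qquad Z=\{u:\mu(\{u\})>K\}.
$$

Then $C\cap Z=\emptyset$. Call $T\subseteq Z$ *light* if $\mu(T)<K|T|$. A light set has at least two elements.

If a light set exists, choose one, $T$, that is minimal under inclusion. Let $T'\subseteq T$ be nonempty. The items of $\Gamma(T)\setminus\Gamma(C)$ accepted by no node of $T\setminus T'$ have weight

$$
\mu(T)-\mu(T\setminus T')\le K|T|-K|T\setminus T'|=K|T'|,
$$

because $T\setminus T'$ is not light. By the max-flow min-cut theorem, all items of $\Gamma(T)\setminus\Gamma(C)$ can be divided among accepting nodes of $T$, with at most $K$ at each node. Minimality also gives $\mu(T)\ge K(|T|-1)\ge K|T|/2$. Fix this division, add $T$ to $C$, update $\mu$ and $Z$, and repeat.

There are at most $n$ iterations. At the end $K|C|/2\le w(\Gamma(C))$. The final set $Z$ is not light, so $K|Z|\le\mu(Z)\le W'-w(\Gamma(C))$. Hence $|C|+|Z|\le2W'/K$.

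Now let $C\subseteq S'\subseteq V\setminus Z$. The items of $\Gamma(C)$ have already been divided among the nodes of $C$. Send every other item of $\Gamma(S')$ to any node of $S'$ that accepts it. Such a node $u$ lies outside $C\cup Z$, so it receives at most $\mu(\{u\})\le K$.

It remains to find minimal light sets. A set $Y\subseteq Z$ has no light subset exactly when the items outside $\Gamma(C)$ can supply $K$ units to every node of $Y$ simultaneously. This is a maximum flow test. Starting with $Y=Z$, delete one node at a time as long as some deletion leaves a set containing a light subset. The resulting set is a minimal light set. □

### 5.2 An algorithm for arbitrary degrees

If $p\le33$, every solution satisfies the bounds of Theorem 3. Assume that $p>33$, and put $\tau=21W/p$ and $K=12W/p$.

**Algorithm 2**

*Step 1:* Find $A$ by Lemma 1, and set $r_v=d(v,A)$.

*Step 2:* For each node $v$ create two items, $(v,0)$ and $(v,1)$, each of weight $w_v$. Let $u$ accept $(v,i)$ if $d(v,u)=r_v+i$. Find $C$ and $Z$ by Lemma 5.

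*Step 3:* For each $z\in Z$ let $\phi(z)$ be a neighbor of $z$ outside $Z$, if there is one. Otherwise let $\phi(z)=z$. Set
$$
S_0=(A\setminus Z)\cup C\cup\{\phi(z):z\in Z\}.
$$

*Step 4:* Complete $S_0$ to a set $S$ of $p$ nodes, adding nodes of $Z$ only after all nodes outside $Z$ have been added.

Step 4 is possible because $W'=2W$, and so

$$
|S_0|\le|A|+|C|+|Z|\le\frac{14W}{\tau}+\frac{4W}{K}=p .
$$

Some nodes of $Z$ may be open, and Lemma 5 gives no bound for them. The next lemma shows that they need to serve only themselves.

**Lemma 6** *Every node $v$ satisfies $d(v,S)\le r_v+1$. Every node $v\notin S\cap Z$ has a closest facility in $S\setminus Z$.*

*Proof* Each node of $A$ is in $S$ or adjacent to a node of $S$. This proves the first statement.

If $z\in S\cap Z$, then all neighbors of $z$ outside $Z$ are open. Indeed, if $z$ was opened in Step 3 it has no such neighbors, and if it was opened in Step 4 then $V\setminus Z\subseteq S$.

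Suppose that a node $v\notin S\cap Z$ has a closest facility $z\in S\cap Z$. Let $u$ follow $z$ on a shortest path from $z$ to $v$. Since $u$ is closer to $v$ than $z$ is, $u\notin S$. By the preceding paragraph $u\in Z$. As $\phi(u)\in S$, we have $\phi(u)\ne u$, so $\phi(u)$ is a neighbor of $u$ in $S\setminus Z$. Finally,

$$
d(v,\phi(u))\le d(v,u)+1=d(v,z).
$$

Thus $\phi(u)$ is also a closest facility of $v$. □

*Proof of Theorem 3* Let $S'=S\setminus Z$, so that $C\subseteq S'\subseteq V\setminus Z$. Each facility in $S\cap Z$ serves only its own demand, which is at most $w_{\max}$. By Lemma 6, every other node $v$ has $d(v,S')=d(v,S)\le r_v+1$. There are two cases.

If $d(v,S)<r_v$, send $v$ to any closest facility in $S'$. By (2), each facility receives at most $\tau$ in this way.

Otherwise $d(v,S)=r_v+i$ with $i\in\{0,1\}$. The item $(v,i)$ belongs to $\Gamma(S')$, and every node of $S'$ that accepts it is a closest facility of $v$. Divide the demand of $v$ as Lemma 5 divides this item. Each facility receives at most $K$ in this way.

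The loads in $S'$ are thus at most $\tau+K=33W/p$. This proves the bound for distributions.

To obtain an assignment we use the rounding of Lenstra et al. (1990). Consider the bipartite graph of customer–facility pairs with positive flow. Shifting flow around cycles turns it into a forest without changing any load. Root each tree at a facility. Every customer whose demand is still divided has a child facility, to which we assign its whole demand. A facility has at most one parent, so its load grows by at most $w_{\max}$. The facilities of $S\cap Z$ are not affected. □

The planner's freedom to resolve ties customer by customer, which is part of both $P_1$ and $P_2$, is essential here. On a star with equal edge lengths and unit demands, any single priority list gives some facility a load of $n-p+1$.

## 6 Conclusions

On networks of maximum degree $\Delta$ with unit demands, the worst ratio of the optimal maximum load to the average load is $\Delta/4+O(1)$. Unless P = NP, the best polynomial approximation ratio is $(1+o(1))\Delta/4$ as $\Delta$ grows. The latter statement holds for $P_1$ with arbitrary demands, and for $P_2$ when no single demand exceeds the average load. With equal edge lengths, both quantities are bounded by absolute constants under the same assumptions on the demands.

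Several questions remain. We did not optimize the constants 15 and 33, and the exact ratios for small degrees are unknown. We do not know whether a degree-free bound holds when the edge lengths are integers bounded by a constant, even if they are all 1 or 2. Finally, our results bound loads only from above. It would be of interest to know whether a network of bounded degree with unit demands always admits $p$ facilities whose loads are all within a constant factor of one another.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, *45*, 501–555.

Berman, O., Drezner, Z., Tamir, A., & Wesolowsky, G. O. (2009). Optimal location with equitable loads. *Annals of Operations Research*, *167*, 307–325.

Charikar, M., Lassota, A., Ramakrishnan, P., Vetta, A., & Wang, K. (2025). Six candidates suffice to win a voter majority. In *Proceedings of the 57th ACM Symposium on Theory of Computing* (pp. 1590–1601).

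Cheng, Y., Jiang, Z., Munagala, K., & Wang, K. (2020). Group fairness in committee selection. *ACM Transactions on Economics and Computation*, *8*(4), Article 23.

Conroy, J., Daneshvaramoli, M., Musco, C., Musco, C., & Spalding-Jamieson, J. (2026). Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667.

Ducoffe, G. (2022). Balancing graph Voronoi diagrams with one more vertex. arXiv:2211.03146.

Feige, U. (1998). A threshold of ln *n* for approximating set cover. *Journal of the ACM*, *45*, 634–652.

Hakimi, S. L., Labbé, M., & Schmeichel, E. (1992). The Voronoi partition of a network and its implications in location theory. *ORSA Journal on Computing*, *4*, 412–417.

Honiden, S., Houle, M. E., & Sommer, C. (2009). Balancing graph Voronoi diagrams. In *Proceedings of the Sixth International Symposium on Voronoi Diagrams* (pp. 183–191).

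Jiang, Z., Munagala, K., & Wang, K. (2020). Approximately stable committee selection. In *Proceedings of the 52nd ACM Symposium on Theory of Computing* (pp. 463–472).

Lenstra, J. K., Shmoys, D. B., & Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, *46*, 259–271.

Marín, A. (2011). The discrete facility location problem with balanced allocation of customers. *European Journal of Operational Research*, *210*, 27–38.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, *27*, 763–803.

Song, H., Nguyen, T., & Lin, Y.-S. (2026). A few good choices. In *Proceedings of the 2026 ACM-SIAM Symposium on Discrete Algorithms* (pp. 4861–4874).

Thorup, M., & Zwick, U. (2001). Compact routing schemes. In *Proceedings of the 13th ACM Symposium on Parallel Algorithms and Architectures* (pp. 1–10).
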